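\documentclass{article}

\usepackage[paper=a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\clip}[1]{\bigl[#1\bigr]_0^1}

\title{Short proofs of three exact regions\\ for the symmetrized Blest coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The symmetrized Blest coefficient $\eta$ is a rank correlation that stresses the first places of two rankings.
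Rockel recently determined which values it can take, over all bivariate copulas, at a given value of Spearman's rho, Blomqvist's beta or Chatterjee's rank correlation $\xi$.
We give simpler, self-contained proofs of his three theorems, including the statements on extremal copulas.
The starting point is that $\eta-\rho$ is twice the third central moment of the sum of the two reflected ranks.
The $(\rho,\eta)$-region and the uniqueness of its extremizers then follow from the convexity of the positive part of one cubic polynomial, with no transport potentials to construct.
The same identity reduces the $(\beta,\eta)$-region to classical pointwise bounds on copulas.
For the $(\xi,\eta)$-region, one averaging argument shows that both extremal families consist of copulas, and the boundary curves are obtained in closed form by hand.
\end{abstract}

\section{Introduction}

Add up the two ranks that an item receives from two judges.
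If the judges agree, these totals are widely spread, and if one judge reverses the list of the other, the totals are all equal.
Their variance is therefore a measure of agreement, and after rescaling it is Spearman's rho.
What does their third moment measure?
It turns out to be the correction that leads from Spearman's rho to the top-weighted coefficient of Blest \cite{blest}, in the symmetric form due to Genest and Plante \cite{genest}.
We use this observation to shorten the proofs of the sharp bounds for that coefficient.

Write $\CC$ for the set of bivariate copulas, and $M$, $W$ and $\Pi$ for the upper and lower Fr\'echet--Hoeffding bounds and the product copula, see \cite{nelsen}.
With all double integrals taken over $[0,1]^2$, the symmetrized Blest coefficient, Spearman's rho, Blomqvist's beta and Chatterjee's rank correlation \cite{chatterjee,dette} of $C\in\CC$ are
\begin{equation}
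\label{eq:defs}
\begin{aligned}
  \eta(C)&\coloneqq12\iint(2-u-v)\,C(u,v)\de u\de v-2,
  &\quad\rho(C)&\coloneqq12\iint C(u,v)\de u\de v-3,\\
  \beta(C)&\coloneqq4C(\tfrac12,\tfrac12)-1,
  &\xi(C)&\coloneqq6\iint\bigl(\partial_1C(u,v)\bigr)^2\de u\de v-2.
\end{aligned}
\end{equation}
The exact region of two coefficients is their joint range on $\CC$.

Such regions are known for Kendall's tau and $\rho$ by work of Schreyer, Paulin and Trutschnig \cite{schreyer}, and for $\xi$ and $\rho$ by work of Ansari and Rockel \cite{ansari}.
Rockel compared Blest's original coefficient with $\xi$ in \cite{rockel-xi}, and with $\rho$ and $\eta$ in \cite{rockel-nu}, where the sharp bound $|\eta-\rho|\le\frac{27}{128}$ already appears.
In \cite{rockel}, he determined the regions of $\eta$ with $\rho$, $\beta$ and $\xi$.
The three theorems below and their extremal copulas are from that paper, whose proofs are the only ones we know of.
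Our contribution lies in the proofs.

The first theorem concerns Spearman's rho.
Let $U$ be uniform on $[0,1]$.
For $s\in[0,1]$, let $S_s$ be the copula of $(U,V)$, where $V=U$ if $U\le1-s$ and $V=2-s-U$ otherwise, and let $\widehat S_s$ be its survival copula.
Put $\Psi(r)\coloneqq1-2^{-1/3}(1-r)^{4/3}$.

\begin{theorem}[Exact $(\rho,\eta)$-region, {\cite[Thm.~1.1]{rockel}}]
\label{thm:rho}
The joint range of $\rho$ and $\eta$ on $\CC$ is
\[
  \bigl\{(r,e):-1\le r\le1,\ 2r-\Psi(r)\le e\le\Psi(r)\bigr\}.
\]
If $r\in[-1,1]$ and $s=(\frac{1-r}{2})^{1/3}$, then among the copulas with $\rho=r$, the unique maximizer of $\eta$ is $S_s$ and the unique minimizer is $\widehat S_s$.
\end{theorem}

For Blomqvist's beta, let $q\in[0,\frac12]$, and let $T_q:[0,1]\to[0,1]$ exchange the intervals $(q,\frac12)$ and $(\frac12,1-q)$ by translation and fix all other points.
Denote by $C_q^0$ and $C_q^1$ the copulas of $(U,T_q(U))$ and $(U,1-T_{1/2-q}(U))$.

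\begin{theorem}[Exact $(\beta,\eta)$-region, {\cite[Thm.~1.2]{rockel}}]
\label{thm:beta}
The joint range of $\beta$ and $\eta$ on $\CC$ is
\[
  \bigl\{(b,e):-1\le b\le1,\ -1+\tfrac3{16}(1+b)^3\le e\le1-\tfrac3{16}(1-b)^3\bigr\}.
\]
With $q=\frac{1+b}4$, the symmetric shuffles $C_q^0$ and $C_q^1$ attain the upper and the lower bound, respectively.
\end{theorem}

For Chatterjee's rank correlation, let $\clip{t}$ denote the point of $[0,1]$ closest to $t\in\R$.
For $c>0$, Lemma~\ref{lem:families} provides copulas $C_c^+$ and $C_c^-$ with
\[
  \partial_1C_c^\pm(u,v)=\clip{\lambda_c^\pm(v)\pm(2-u-v)^2/c},
\]
where $\lambda_c^\pm(v)$ is fixed by the condition $C_c^\pm(1,v)=v$.
Their coefficients are encoded in two explicit functions $G_\pm$, given in~\eqref{eq:G}, through
\begin{equation}
\label{eq:xe}
  x_\pm(c)\coloneqq-2G_\pm'(c),\qquad e_\pm(c)\coloneqq\pm\bigl(G_\pm(c)-c\,G_\pm'(c)\bigr).
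\end{equation}
This is a compact way of writing the closed forms of \cite{rockel}, see Remark~\ref{rem:expanded}.

\begin{theorem}[Exact $(\xi,\eta)$-region, {\cite[Thm.~1.3]{rockel}}]
\label{thm:xi}
Each of $x_+$ and $x_-$ is a continuous, strictly decreasing bijection $(0,\infty)\to(0,1)$.
Let $\eta_\pm(x_\pm(c))\coloneqq e_\pm(c)$ for $c>0$, and let $\eta_\pm(0)\coloneqq0$ and $\eta_\pm(1)\coloneqq\pm1$.
Then $\eta_+$ and $-\eta_-$ are continuous, strictly increasing and concave on $[0,1]$, and the joint range of $\xi$ and $\eta$ on $\CC$ is
\[
  \bigl\{(x,e):0\le x\le1,\ \eta_-(x)\le e\le\eta_+(x)\bigr\}.
\]
For $c>0$ and either sign, a copula $C$ satisfies $\xi(C)\le x_\pm(c)$ and $\eta(C)=e_\pm(c)$ if and only if $C=C_c^\pm$.
\end{theorem}

In \cite{rockel}, Theorem~\ref{thm:rho} is proved by solving a family of transport problems, with piecewise cubic potentials whose dual inequality is checked on three regions of the square.
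We replace this by the single line~\eqref{eq:chain}, which involves a function of one variable and also gives uniqueness.
Its ingredients are classical.
One is the maximality of comonotone sums in convex order, see \cite{meilijson} and \cite[Lem.~2.1]{mao}, which for two equal marginals is just midpoint convexity.
The other is the use of a touching polynomial in a moment problem, cf.~\cite{karlin}.

For Theorem~\ref{thm:beta}, the constrained rearrangement inequality of \cite{rockel} is not needed, because the pointwise bounds of \cite[Thm.~3.2.3]{nelsen} suffice.
For Theorem~\ref{thm:xi}, we keep the Lagrangian approach with clamped kernels of \cite{ansari,rockel-xi,rockel} and simplify its two laborious parts.
The monotonicity of the kernels, which takes four cases for one family and a separate argument for the other in \cite{rockel}, follows from the one estimate~\eqref{eq:mean}.
The boundary curves, integrated there by computer algebra, are computed here by hand, with a single integral accounting for all four corners of the square.
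No result of these papers is assumed.

Section~\ref{sec:prelim} contains the moment identities.
Sections~\ref{sec:rho}, \ref{sec:beta} and~\ref{sec:xi} treat one theorem each and are independent of one another.
The appendix evaluates the boundary curves of Theorem~\ref{thm:xi}.

\section{Notation and preliminaries}
\label{sec:prelim}

For $(U,V)\sim C$, we use the reflected ranks $X\coloneqq1-U$ and $Z\coloneqq1-V$ as in \cite{rockel-nu,rockel}, and we call $Y\coloneqq X+Z$ the rank sum.
It has mean $1$.
The survival copula $\widehat C$ is the copula of $(1-U,1-V)$, and $t_+\coloneqq\max\{t,0\}$.
By~\eqref{eq:defs}, the coefficients $\rho$, $\beta$ and $\eta$ are affine in $C$ and nondecreasing in the pointwise order.

\begin{lemma}[Moments of the rank sum]
\label{lem:moments}
Every $C\in\CC$ satisfies
\[
  \rho(C)=6\,\E[Y^2]-7,\qquad\eta(C)=2\,\E[Y^3]-3.
\]
Consequently, $\rho(\widehat C)=\rho(C)$ and $\eta(\widehat C)=2\rho(C)-\eta(C)$.
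\end{lemma}

\begin{proof}
Inserting $C(u,v)=\E[\1\{U\le u,V\le v\}]$ in~\eqref{eq:defs} gives the known formulas $\rho=12\,\E[XZ]-3$ and $\eta=6\,\E[X^2Z+XZ^2]-2$.
As $X$ and $Z$ are uniform, $\E[Y^2]=\frac23+2\,\E[XZ]$ and $\E[Y^3]=\frac12+3\,\E[X^2Z+XZ^2]$, and the two identities follow.
In centered form, they read $\rho=6\,\E[(Y-1)^2]-1$ and $\eta-\rho=2\,\E[(Y-1)^3]$.
Passing to $\widehat C$ changes the sign of $Y-1$.
\end{proof}

The copula $S_s$ is characterized by $Z=s-X$ on $\{X<s\}$ and $Z=X$ on $\{X>s\}$, that is, by
\begin{equation}
\label{eq:shuffle}
  Y=s\ \text{ on }\{X<s\},\qquad Y=2X\ \text{ on }\{X>s\}
\end{equation}
almost surely.
Thus $\E[Y^2]=s^3+\frac43(1-s^3)$ and $\E[Y^3]=s^4+2(1-s^4)$, so that
\begin{equation}
\label{eq:values}
  \rho(S_s)=1-2s^3,\qquad\eta(S_s)=1-2s^4=\Psi\bigl(\rho(S_s)\bigr).
\end{equation}
In particular, $|\eta|\le1$ on $\CC$, since every copula lies between $S_1=W$ and $S_0=M$.

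\section{\texorpdfstring{The exact $(\rho,\eta)$-region}{The exact (rho,eta)-region}}
\label{sec:rho}

By Lemma~\ref{lem:moments}, we have to maximize the third moment of $Y$ when the first two are given.
We may therefore replace $y^3$ by any monic cubic.
The rank sum~\eqref{eq:shuffle} has an atom at $s$ and a continuous part starting at $2s$, so we choose the cubic with a double root at $s$ and a simple root at $2s$.

\begin{proof}[Proof of Theorem~\ref{thm:rho}]
Let $\rho(C)=r=1-2s^3$, and put
\[
  p(y)\coloneqq(y-s)^2(y-2s).
\]
The positive part $p_+$ vanishes for $y\le2s$, and it is increasing and strictly convex for $y\ge2s$.
Hence $p_+$ is convex, and
\begin{equation}
\label{eq:chain}
  \E[p(Y)]\le\E[p_+(Y)]\le\E\Bigl[\frac{p_+(2X)+p_+(2Z)}2\Bigr]=\int_0^1p_+(2x)\de x.
\end{equation}
Under $S_s$, we have $p(Y)=p_+(2X)$ by~\eqref{eq:shuffle}, so equality holds throughout.
Since $\E[Y]$ and $\E[Y^2]$ are the same under $C$ and $S_s$, it follows that $\E[Y^3]$ is at most as large under $C$ as under $S_s$.
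This means $\eta(C)\le\eta(S_s)=\Psi(r)$.

\emph{Uniqueness.}
If $\eta(C)=\Psi(r)$, both inequalities in~\eqref{eq:chain} are equalities.
By the second, almost surely $X=Z$ or $\max\{X,Z\}\le s$.
So $Y=2X$ on $\{X>s\}$ and $Y<2s$ on $\{X<s\}$.
On the latter event, the first equality gives $p(Y)=0$ and hence $Y=s$.
This is~\eqref{eq:shuffle}, and $C=S_s$.

\emph{The rest of the fiber.}
By Lemma~\ref{lem:moments}, the result for $\widehat C$ says that $\eta(C)\ge2r-\Psi(r)$, with equality exactly for $C=\widehat S_s$.
Mixtures of $S_s$ and $\widehat S_s$ have $\rho=r$ and realize all intermediate values of $\eta$.
\end{proof}

\section{\texorpdfstring{The exact $(\beta,\eta)$-region}{The exact (beta,eta)-region}}
\label{sec:beta}

Among the copulas with a given value of $\beta$, there is a largest and a smallest one, see \cite[Thm.~3.2.3]{nelsen}.
We include the short verification.
Both have a symmetrically distributed rank sum, which explains why $\eta$ and $\rho$ obey the same bounds.

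\begin{proof}[Proof of Theorem~\ref{thm:beta}]
The maps $T_q$ and $1-T_{1/2-q}$ are measure-preserving involutions that commute with $u\mapsto1-u$.
Hence $C_q^0$ and $C_q^1$ are symmetric and equal to their survival copulas, and $\eta=\rho$ for both by Lemma~\ref{lem:moments}.
From $\rho=12\,\E[XZ]-3=1-6\,\E[(U-V)^2]$, we obtain
\[
  \eta(C_q^0)=1-12(\tfrac12-q)^3,\qquad\eta(C_q^1)=-\rho(C^0_{1/2-q})=12q^3-1.
\]
For $q=\frac{1+b}4$, these are the asserted bounds, and both copulas have $\beta=b$.

Now let $\beta(C)=b$, that is, $C(\frac12,\frac12)=q$.
A copula is nondecreasing and $1$-Lipschitz in each variable, so
\[
  C(u,v)\le\min\bigl\{u,\ v,\ q+(u-\tfrac12)_++(v-\tfrac12)_+\bigr\}=C_q^0(u,v).
\]
For the last identity, note that both sides equal $\min\{u,v,q\}$ if $u,v\le\frac12$ and $\min\{u,q+v-\frac12\}$ if $u\le\frac12\le v$, and that both are invariant under transposition and the survival transformation.
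The same bound for the copula $u-C(u,1-v)$ of $(U,1-V)$, with $\frac12-q$ in place of $q$, gives $C\ge C_q^1$.
Therefore $\eta(C_q^1)\le\eta(C)\le\eta(C_q^0)$, and mixtures of the two shuffles realize the values in between.
\end{proof}

\section{\texorpdfstring{The exact $(\xi,\eta)$-region}{The exact (xi,eta)-region}}
\label{sec:xi}

The kernel $h=\partial_1C$ of a copula has values in $[0,1]$ and satisfies $\int_0^1h(u,v)\de u=v$.
Hence
\begin{equation}
\label{eq:xi}
  \xi(C)=6\iint(h-v)^2=1-6\iint h(1-h).
\end{equation}
So $0\le\xi\le1$, only $\Pi$ has $\xi=0$, and $\xi(S_s)=1$ because the kernel of $S_s$ is an indicator function.
If $\widetilde C$ is a second copula with kernel $\tilde h$, integration by parts in $u$ gives
\begin{equation}
\label{eq:eta}
  \eta(C)-\eta(\widetilde C)=6\iint(2-u-v)^2(h-\tilde h).
\end{equation}
We treat both boundaries at once.
Fix $\sigma\in\{1,-1\}$, identified with the sign $\pm$ and mostly omitted from the notation.

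\subsection{The extremal families}

\begin{lemma}[The clamped kernels define copulas]
\label{lem:families}
Let $c>0$.
For each $v\in(0,1)$, exactly one number $\lambda(v)$ makes the function
\[
  h_c(u,v)\coloneqq\clip{\varphi(u,v)},\qquad\varphi(u,v)\coloneqq\lambda(v)+\sigma(2-u-v)^2/c,
\]
satisfy $\int_0^1h_c(u,v)\de u=v$.
The function $h_c$ is the kernel of an absolutely continuous copula $C_c=C_c^\sigma$.
Moreover, $|\varphi-v|\le4/c$, and the interval $I_v\coloneqq\{u\in[0,1]:0<\varphi(u,v)<1\}$ has length $\ell\in(0,\sqrt c]$.
\end{lemma}

\begin{proof}
Since $(2-u-v)^2$ is strictly monotone in $u$, the integral $\int_0^1\clip{\lambda+\sigma(2-u-v)^2/c}\de u$ is a continuously differentiable function of $(\lambda,v)$.
It increases from $0$ to $1$ with $\lambda$.
Its derivative in $\lambda$ is the length of the interval on which the integrand lies in $(0,1)$, and this is positive whenever the integral lies in $(0,1)$.
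So $\lambda(v)$ exists, is unique and, by the implicit function theorem, is continuously differentiable.
The continuous function $h_c(\cdot,v)$ attains its mean $v$, hence so does $\varphi(\cdot,v)$, which gives $|\varphi-v|\le4/c$.
On $I_v$, the nonnegative quantity $2-u-v$ varies by $\ell$ and its square by at most $c$, so $\ell^2\le c$.

Differentiating the normalization in $v$ gives $\int_{I_v}\partial_2\varphi(u,v)\de u=1$.
Thus $\partial_2\varphi(\cdot,v)$ is an affine function with slope $\pm2/c$ and mean $1/\ell$ on $I_v$, and therefore
\begin{equation}
\label{eq:mean}
  \partial_2\varphi(u,v)\ge\frac1\ell-\frac\ell c\ge0,\qquad u\in I_v.
\end{equation}
The function $h_c(u,\cdot)$ is locally Lipschitz on $(0,1)$ with derivative $\1\{u\in I_v\}\,\partial_2\varphi\ge0$ almost everywhere, so it is nondecreasing.
With $h_c(\cdot,0)\coloneqq0$ and $h_c(\cdot,1)\coloneqq1$, the function $C_c(u,v)\coloneqq\int_0^uh_c(t,v)\de t$ is therefore $2$-increasing, and it has the boundary values of a copula.
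Its density is $\partial_2h_c$.
\end{proof}

\subsection{The supporting inequality}

The next lemma is the Lagrangian inequality of \cite{rockel} with the quadratic remainder retained, which makes continuity in $c$ automatic.
The norm is that of $L^2([0,1]^2)$.

\begin{lemma}[Supporting lines]
\label{lem:support}
For $c>0$ and every copula $C$ with kernel $h$,
\begin{equation}
\label{eq:support}
  \sigma\eta(C)-\sigma\eta(C_c)\le\frac c2\bigl(\xi(C)-\xi(C_c)\bigr)-3c\,\|h-h_c\|^2.
\end{equation}
Both $\xi(C_c)$ and $\eta(C_c)$ are continuous in $c$, and $\xi(C_c)$ is strictly decreasing.
\end{lemma}

\begin{proof}
As $h_c$ is the projection of $\varphi$ onto $[0,1]$, we have $(\varphi-h_c)(h-h_c)\le0$.
By~\eqref{eq:eta} and $\int_0^1(h-h_c)\de u=0$, the left-hand side of~\eqref{eq:support} equals
\[
  6c\iint\varphi\,(h-h_c)\le6c\iint h_c(h-h_c)=3c\bigl(\|h\|^2-\|h_c\|^2-\|h-h_c\|^2\bigr),
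\]
which proves the inequality.
Adding its instances for $(c,C_{c'})$ and $(c',C_c)$ gives
\[
  6(c+c')\|h_c-h_{c'}\|^2\le(c'-c)\bigl(\xi(C_c)-\xi(C_{c'})\bigr)\le|c'-c|.
\]
So $c\mapsto h_c$ is continuous in $L^2$.
It is also injective, because $\partial_1^2h_c=2\sigma/c$ inside $I_v$, and the remaining claims follow.
\end{proof}

\subsection{The boundary curves in closed form}

We label the corners of the square by $(i,j)\in\{1,-1\}^2$ and write $k\coloneqq1-\frac{i+j}2$ for the rank sum at the corner.
The family $C_c^\sigma$ involves the two corners with $ij=\sigma$, for which $(-1)^k=\sigma$.
Put
\[
  c_\sigma\coloneqq1+\sqrt{1+\sigma/3},\qquad
  q_k(t)\coloneqq(-1)^kt^4+6ct\bigl(k+(1-k)t\bigr)-3c^2.
\]
Each $q_k$ is negative at $0$ and has positive derivative on $(0,\min\{1,\sqrt c\}]$.
Also, $q_k(1)=3+\sigma-3(c-1)^2$, and $q_k(\sqrt c)\ge2c^2$ if $c\le1$.
For $c<c_\sigma$, the quartic $q_k$ thus has exactly one root $L_k$ in $(0,\min\{1,\sqrt c\})$.
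For $c\ge c_\sigma$, we set $L_k\coloneqq1$.
In both cases, $L_k^2<c$ and $q_k\le0$ on $[0,L_k]$.
Define
\begin{equation}
\label{eq:G}
  G_\sigma(c)\coloneqq A_\sigma(c)-\sum_{ij=\sigma}J_{ij}(c),\qquad
  J_{ij}(c)\coloneqq\frac1c\int_0^{L_k}\frac{t^4\,(k+\frac23it)^3}{c-jt^2}\de t,
\end{equation}
where $A_\sigma(c)\coloneqq\frac{11}{10c}$ for $c\ge c_\sigma$, while for $c<c_\sigma$,
\begin{align*}
  A_+(c)&\coloneqq1-\frac c2+c^2\bigl(H(L_2^2/c)-H(-L_0^2/c)\bigr),\\
  A_-(c)&\coloneqq1-\frac c2+\frac{L_1^4}c-\frac{L_1^6}{15c}+(1-L_1)K(L_1),
\end{align*}
with
\begin{align*}
  H(\tau)&\coloneqq\frac\tau8-\frac{7\tau^2}{320}+\frac{\tau^3}{20}-\frac{809\tau^4}{17280}+\frac{\tau^5}{72}-\frac{7\tau^6}{5184}-\frac{\log|\tau|}{32},\\
  K(t)&\coloneqq\frac{ct}4-\frac{t^5}{15c}+\frac{t^9}{108c^3}.
\end{align*}
The integrals $J_{ij}$ are elementary: one division by $c-jt^2$ leaves a polynomial and a term whose primitive consists of logarithms and, for $j=-1$, an arctangent.

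\begin{proposition}[Closed forms]
\label{prop:closed}
The functions $G_\pm$ are differentiable on $(0,\infty)$, and the functions in~\eqref{eq:xe} satisfy $x_\pm(c)=\xi(C_c^\pm)$ and $e_\pm(c)=\eta(C_c^\pm)$ for all $c>0$.
\end{proposition}

The computation is carried out in Appendix~\ref{app:closed}.

\begin{remark}
\label{rem:expanded}
Formulas (24)--(29) of \cite{rockel} express the same four functions, with the integrals and derivatives written out.
The parameters used there are $P=\sqrt c/L_2$ and $p=\sqrt c/L_1$, while $L_0^2=(2\sqrt3-3)c$ for $c<c_+$.
For instance, if $c\ge c_+$, then~\eqref{eq:G} evaluates to
\[
  G_+(c)=\frac{44}9-\frac{64c}{27}-\frac1{810c}+\frac{8\sqrt c\,(c-3)}3\arctan\frac1{\sqrt c}
  +4c\log\frac{c+1}c-\frac{4c^2}{27}\log\frac{c+1}{c-1},
\]
and~\eqref{eq:xe} turns this into formula (24) of \cite{rockel}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:xi}}

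By Proposition~\ref{prop:closed}, we have $x_\sigma(c)=\xi(C_c)$ and $e_\sigma(c)=\eta(C_c)$.

\emph{Step 1: the parametrization.}
As $c\to\infty$, the bound $|h_c-v|\le4/c$ shows that $x_\sigma(c)\to\xi(\Pi)=0$ and $e_\sigma(c)\to\eta(\Pi)=0$.
From $\ell\le\sqrt c$ and~\eqref{eq:xi}, we get $x_\sigma(c)\ge1-\frac32\sqrt c$, and~\eqref{eq:support} with $C=M$ or $C=W$ gives $\sigma e_\sigma(c)\ge1-\frac c2$.
So both tend to $1$ as $c\downarrow0$.
By Lemma~\ref{lem:support}, $x_\sigma$ is a continuous, strictly decreasing bijection onto $(0,1)$, and $\sigma\eta_\sigma$ is well defined and continuous on $[0,1]$.

\emph{Step 2: the boundary.}
Inequality~\eqref{eq:support}, applied to the copulas $C_{c'}$, shows that the graph of $\sigma\eta_\sigma$ has a supporting line from above, of positive slope, at every interior point.
Hence $\sigma\eta_\sigma$ is concave and strictly increasing.
For any $C$ with $\xi(C)\le x_\sigma(c)$, the same inequality gives $\sigma\eta(C)\le\sigma e_\sigma(c)$, with equality only if $C=C_c$.
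This proves the uniqueness statement and the bounds for $0<\xi<1$.
For $\xi=0$ we have $C=\Pi$, and for $\xi=1$ the bounds say $|\eta|\le1$.

\emph{Step 3: the interior.}
Let $\eta_-(x)\le e\le\eta_+(x)$.
By continuity of $\eta_\pm$, one of the copulas $\Pi$, $C_c^\pm$, $M$, $W$ has $\eta=e$ and $\xi\le x$.
As in \cite{rockel}, we join it by a line segment to the shuffle $S_s$ with $1-2s^4=e$.
Along the segment, $\eta$ equals $e$ by~\eqref{eq:values}, while $\xi$ is continuous and ends at $1$, so it takes the value $x$.
\qed

\appendix

\section{Proof of Proposition~\ref{prop:closed}}
\label{app:closed}

Let $G(c)\coloneqq\sigma\eta(C_c)-\frac c2\xi(C_c)$.
By~\eqref{eq:support}, $G(c')-G(c)\ge-\frac{c'-c}2\xi(C_c)$ for all $c,c'>0$.
Exchanging $c$ and $c'$ and using the continuity of $\xi(C_c)$, we find $G'(c)=-\frac12\xi(C_c)$.
It therefore suffices to prove $G=G_\sigma$.

\emph{Step 1: windows.}
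At the level $z\coloneqq1-v$, we use the variable $y\coloneqq2-u-v\in[z,z+1]$.
Let $g\coloneqq1-h_c$ and $y_*\coloneqq2z$ if $\sigma=1$, and let $g\coloneqq h_c$ and $y_*\coloneqq1$ if $\sigma=-1$.
By Lemma~\ref{lem:families}, $g$ is the only function of the form $\clip{\mathrm{const}-y^2/c}$ with the same integral as $g_*\coloneqq\1\{y<y_*\}$.
The function $g_*$ corresponds in the same way to $M$ or $W$, so~\eqref{eq:xi} and~\eqref{eq:eta} give
\begin{equation}
\label{eq:levels}
  G(c)=1-\frac c2+6\int_0^1D(g)\de z,\qquad
  D(g)\coloneqq\int_z^{z+1}\Bigl(\frac c2\,g(1-g)-y^2(g-g_*)\Bigr)\de y.
\end{equation}

A window is an interval $I\subseteq[z,z+1]$, with midpoint $m$ and length $t>0$.
Let $g_I$ equal $1$ to the left of $I$, $0$ to the right of $I$, and $\mathrm{const}-y^2/c$ on $I$, without clamping, where the constant is such that $\int g_I=\int g_*$.
Put $d\coloneqq y_*-m$ and $\delta\coloneqq t^3/(6c)$.
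On $I$, we have $g_I=\frac12+\frac dt-\frac ac$, where $a(y)\coloneqq y^2-m^2-t^2/12$ satisfies
\[
  \int_Ia=0,\qquad\int_Ia^2=\frac{m^2t^3}3+\frac{t^5}{180},\qquad
  \int_{m-t/2}^{y_*}a=\Bigl(d^2-\frac{t^2}4\Bigr)\Bigl(m+\frac d3\Bigr).
\]
Since $y^2$ may be replaced by $a$ in the definition of $D$, it follows that
\begin{equation}
\label{eq:window}
  D(g_I)=\Bigl(d^2-\frac{t^2}4\Bigr)\Bigl(m+\frac d3-\frac c{2t}\Bigr)+\delta\Bigl(m^2+\frac{t^2}{60}\Bigr).
\end{equation}
The values of $g_I$ at the left and the right end of $I$ are
\begin{equation}
\label{eq:ends}
  \frac12+\frac{d-\delta}t+\frac{mt}c\qquad\text{and}\qquad\frac12+\frac{d-\delta}t-\frac{mt}c.
\end{equation}
By the uniqueness of $g$, we have $g=g_I$ provided that both values lie in $[0,1]$, the first is $1$ unless $I$ starts at $z$, and the second is $0$ unless $I$ ends at $z+1$.
We call $I$ complete if the two values are $1$ and $0$, that is, if $m=\frac c{2t}$ and $d=\delta$.
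In that case,~\eqref{eq:window} becomes $6D(g)=K(t)$.

\emph{Step 2: the corners.}
Fix a corner with $ij=\sigma$, and write $L=L_k$.
Let $w\coloneqq z$ if $j=1$ and $w\coloneqq1-z$ if $j=-1$.
If $i=1$, let $I(t)\coloneqq[z,z+t]$ and $f\coloneqq g_{I(t)}$.
If $i=-1$, let $I(t)\coloneqq[z+1-t,z+1]$ and $f\coloneqq1-g_{I(t)}$.
Then $f$ vanishes outside $I(t)$ and has integral $w$, and
\[
  m=k+jw+\tfrac12it,\qquad d=i(w-\tfrac12t).
\]
By~\eqref{eq:ends}, the value of $f$ at the end of $I(t)$ that moves with $t$ is
\[
  \varepsilon(t,w)=\frac{w-i\delta}t-\frac{mt}c=\frac{c-jt^2}{ct}\bigl(w-\omega(t)\bigr),\qquad
  \omega(t)\coloneqq\frac{t^2(k+\frac23it)}{c-jt^2},
\]
and its value at the fixed end is $\varepsilon+2mt/c$.
For $0<t\le L$ and $w=\omega(t)$, we have $\varepsilon=0$,
\[
  2mt-c=\frac{q_k(t)}{3(c-jt^2)}\le0,\qquad\text{and}\qquad0<w=i\delta+\frac{mt^2}c\le\frac t6+\frac t2<1.
\]
So $g=g_{I(t)}$ at this level, and the window is complete if $t=L$ and $c<c_\sigma$.
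Since $g$ determines $t$, the continuous function $\omega$ is injective on $[0,L]$, hence increasing from $\omega(0)=0$.

Now fix the level and vary $t$.
On $I(t)$, we have $f=(\Lambda(t)-iy^2)/c$ for some $\Lambda(t)$, so that, up to a term independent of $t$,
\[
  D(g_{I(t)})=-\Lambda(t)w+\frac c2\int_{I(t)}f^2.
\]
On differentiating, the terms with $\Lambda'$ cancel because $\int f=w$, and $\partial_tD(g_{I(t)})=\frac c2\varepsilon^2$ remains.
Integrating from $\omega^{-1}(w)$ to $L$ and applying Fubini's theorem, we obtain
\[
  6\int_0^{\omega(L)}\bigl(D(g_{I(L)})-D(g)\bigr)\de w
  =3c\int_0^L\!\int_0^{\omega(t)}\varepsilon(t,w)^2\de w\de t=J_{ij}(c).
\]
Let $[0,z_0]$ and $[z_1,1]$ be the ranges of levels with $w\le\omega(L)$ for the two corners.
It remains to show that the right-hand side of the formula for $G$ in~\eqref{eq:levels} becomes $A_\sigma(c)$ when $g$ is replaced by $g_{I(L)}$ on these two ranges.
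The integral from $z_0$ to $z_1$ may be read as an oriented one, so the order of these points plays no role.

\emph{Step 3: the case $c\ge c_\sigma$.}
Here $I(L)=[z,z+1]$.
The values~\eqref{eq:ends} for this window are affine in $z$ and lie in $[0,1]$ at $z_0$ and $z_1$, so $g=g_{[z,z+1]}$ in between.
We thus integrate~\eqref{eq:window} over all $z\in[0,1]$, with $t=1$, $m=z+\frac12$ and $d=\sigma(z-\frac12)$, and get
\[
  1-\frac c2-\Bigl(1-\frac c2\Bigr)+\frac1c\Bigl(\frac{13}{12}+\frac1{60}\Bigr)=\frac{11}{10c}.
\]

\emph{Step 4: the case $\sigma=-1$ and $c<c_-$.}
The levels $z_0$ and $z_1$ have the same complete window, of length $L=L_1$.
It starts at $z_1$ and ends at $z_0+1$, so $z_1-z_0=1-L$.
As $y_*=1$ is constant, it is complete at all levels in between, which contribute $(1-L)K(L)$.
In the two corners, $m=1-d$ and $1-\frac c{2L}=\delta$, and $d$ runs through $[\delta,\frac L2]$ and $[-\frac L2,\delta]$.
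By~\eqref{eq:window}, they contribute
\[
  6\int_{-L/2}^{L/2}\Bigl[\Bigl(d^2-\frac{L^2}4\Bigr)\Bigl(\delta-\frac{2d}3\Bigr)+\delta\Bigl((1-d)^2+\frac{L^2}{60}\Bigr)\Bigr]\de d
  =\frac{L^4}c-\frac{L^6}{15c}.
\]
Together with $1-\frac c2$, this gives $A_-(c)$.

\emph{Step 5: the case $\sigma=1$ and $c<c_+$.}
Since $y_*=2z$, a complete window of length $t$ belongs to the level $z(t)=\frac c{4t}+\frac{t^3}{12c}$, and it fits into $[z,z+1]$ exactly when $q_0(t)\le0\le q_2(t)$.
We have $L_2\le L_0$ because $q_2\ge q_0$ on $[0,1]$.
So the window fits for all $t\in[L_2,L_0]$, and on this range $z(t)$ decreases from $z_1$ to $z_0$.
With $\tau\coloneqq t^2/c$ and $\tau_k\coloneqq L_k^2/c$, the middle levels contribute
\[
  \int_{L_0}^{L_2}K(t)z'(t)\de t
  =c^2\int_{\tau_0}^{\tau_2}\Bigl(\frac14-\frac{\tau^2}{15}+\frac{\tau^4}{108}\Bigr)\frac{\tau^2-1}{8\tau}\de\tau
  =c^2\bigl(R(\tau_2)-R(-\tau_0)\bigr),
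\]
where $R$ is the even function
\[
  R(\tau)\coloneqq\frac{19\tau^2}{960}-\frac{41\tau^4}{17280}+\frac{\tau^6}{5184}-\frac{\log|\tau|}{32}.
\]
In each corner, $m-d$ does not depend on the level, so $m=\frac c{2L}+d-\delta$, and~\eqref{eq:window} reduces to
\[
  D(g_{I(L)})=\frac43d^3-\Bigl(\frac{L^2}6+2\delta^2\Bigr)d+\delta^3+\frac{\delta L^2}{10}+\frac{cL}{24}.
\]
Six times the integral of this cubic from $d=\delta$ to $d=\pm\frac L2$ is $c^2Q(\pm L^2/c)$, where
\[
  Q(\tau)\coloneqq\frac\tau8-\frac{\tau^2}{24}+\frac{\tau^3}{20}-\frac{2\tau^4}{45}+\frac{\tau^5}{72}-\frac{\tau^6}{648}.
\]
On $[0,z_0]$, the variable $d$ runs from $-L_0/2$ to $\delta$, and on $[z_1,1]$ from $\delta$ to $L_2/2$.
The corners therefore contribute $c^2(Q(\tau_2)-Q(-\tau_0))$.
As $Q+R=H$, adding $1-\frac c2$ gives $A_+(c)$.
\qed

\begin{thebibliography}{99}

\bibitem{ansari}
J.~Ansari and M.~Rockel.
The exact region and an inequality between Chatterjee's and Spearman's rank correlations.
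arXiv:2506.15897, 2025.

\bibitem{blest}
D.~C. Blest.
Rank correlation---an alternative measure.
\emph{Aust. N. Z. J. Stat.}, 42:101--111, 2000.

\bibitem{chatterjee}
S.~Chatterjee.
A new coefficient of correlation.
\emph{J. Amer. Statist. Assoc.}, 116:2009--2022, 2021.

\bibitem{dette}
H.~Dette, K.~F. Siburg, and P.~A. Stoimenov.
A copula-based non-parametric measure of regression dependence.
\emph{Scand. J. Stat.}, 40:21--41, 2013.

\bibitem{genest}
C.~Genest and J.-F. Plante.
On Blest's measure of rank correlation.
\emph{Canad. J. Statist.}, 31:35--52, 2003.

\bibitem{karlin}
S.~Karlin and W.~J. Studden.
\emph{Tchebycheff Systems: With Applications in Analysis and Statistics}.
Interscience, New York, 1966.

\bibitem{mao}
T.~Mao, B.~Wang, and R.~Wang.
Sums of standard uniform random variables.
arXiv:1811.11981, 2018.

\bibitem{meilijson}
I.~Meilijson and A.~N\'adas.
Convex majorization with an application to the length of critical paths.
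\emph{J. Appl. Probab.}, 16:671--677, 1979.

\bibitem{nelsen}
R.~B. Nelsen.
\emph{An Introduction to Copulas}.
Springer, New York, second edition, 2006.

\bibitem{rockel-xi}
M.~Rockel.
The exact region between Chatterjee's and Blest's rank correlations.
arXiv:2603.09768, 2026.

\bibitem{rockel-nu}
M.~Rockel.
Rank weighting and asymmetry in Blest's rank correlation: two exact regions.
arXiv:2609.27634, 2026.

\bibitem{rockel}
M.~Rockel.
Exact regions for the symmetrized Blest coefficient.
arXiv:2611.08026, 2026.

\bibitem{schreyer}
M.~Schreyer, R.~Paulin, and W.~Trutschnig.
On the exact region determined by Kendall's $\tau$ and Spearman's $\rho$.
\emph{J. R. Stat. Soc. Ser. B}, 79:613--633, 2017.

\end{thebibliography}

\end{document}
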